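\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[all]{xy}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wasa}{\textsc{wasa}\xspace}

\begin{document}

\title{A Short Proof of the Mossakowski--Neuhaus Divergence Theorem
for Bipolar Weighted Argumentation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is about the iterative evaluation of weighted arguments that
attack and support one another. Mossakowski and Neuhaus proved that every
well-behaved modular semantics with \emph{sum} aggregation diverges on some
graph, provided that its domain has more than one point. We give a shorter,
self-contained proof. In our counterexample only one number changes during
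the iteration, and two one-line implications show that it alternates between
disjoint closed half-lines. The same argument shows, for an arbitrary set of
real degrees, that a \emph{sum}-based semantics with a stable and
non-decreasing influence function converges for all graphs exactly if it
never changes a weight.
\end{abstract}

\section{Introduction}

In Dung's abstract argumentation \cite{Dung}, a debate is a graph whose
edges are attacks. Bipolar weighted graphs \cite{AB} add edges for support
and give every argument an initial weight. A semantics has to turn these
data into acceptability degrees. Usually it starts from the weights and
updates all arguments repeatedly, so on a cyclic graph one has to ask whether
the updates converge.

Mossakowski and Neuhaus \cite{MN} studied this question for \emph{modular}
semantics, in which an update first aggregates the degrees of an argument's
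parents and then lets the aggregate act on its initial weight. A common
aggregation is \emph{sum}: total support minus total attack. Their divergence
analysis culminates in an impossibility theorem \cite[Thm.~20]{MN}: whichever
well-behaved influence function is combined with \emph{sum}, on a domain with
more than one point, the iteration diverges on some graph.

Their proof, the only earlier one that we know of, uses two groups of
arguments that react to each other. One theorem constructs weights for which
the degrees of the groups cross in the first step. Another deduces divergence
from this crossing, by a simultaneous induction on four monotonicity
statements about the even and odd terms of two coupled sequences.

The contribution of this paper is a proof that needs neither of these two
theorems. We keep their idea of magnifying a small difference by taking many
copies of an argument. However, our first group has no parents, so it never
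moves, and its weight is chosen to be \emph{the degree that the second group
reaches under one unit of support}. With this choice, the two inequalities
needed for oscillation can be read off from the monotonicity of the influence
function.

Section~\ref{sec:basics} fixes the notation, and section~\ref{sec:char}
recalls the two characteristics that we use. The whole proof is in
section~\ref{sec:divergence}. Section~\ref{sec:variants} gives two further
applications of the argument, on which the main theorem does not depend.
Section~\ref{sec:related} compares with earlier work, and
section~\ref{sec:conclusion} concludes.

\section{Basic Concepts}\label{sec:basics}

We work in the setting of \cite{MN}. Weights and degrees lie in an interval
$\D\subseteq\R$ containing $0$, which may be unbounded and may or may not
contain its endpoints. We assume $\D\neq\{0\}$. This assumption is tacit in
\cite{MN}, and it is necessary, because over a single point every iteration
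is constant.

\begin{definition}[Argumentation Graph]
A \emph{weighted attack/support argumentation graph} (\wasa) on $n$ arguments
is a pair $\langle G,u\rangle$ with $G\in\{-1,0,1\}^{n\times n}$ and
$u\in\D^n$. Argument $j$ \emph{attacks} argument $i$ if $G_{ij}=-1$ and
\emph{supports} it if $G_{ij}=1$. In both cases $j$ is a \emph{parent} of
$i$. The \emph{indegree} of $i$ is the number of its parents, and $u_i$ is
its \emph{initial weight}.
\end{definition}

\begin{definition}[Modular Semantics]
A \emph{modular semantics} over $\D$ is given by an aggregation function
$\alpha:\{-1,0,1\}^n\times\D^n\to\R$ (for each $n$) and an influence function
$\iota:\R\times\D\to\D$. It is \emph{based on sum} if
$\alpha(g,d)=\sum_j g_jd_j$.
\end{definition}

\begin{definition}[Convergence]
For a \wasa $\langle G,u\rangle$ with rows $G_i$, the degrees at time $t$ are
defined by
\[
f^0_i=u_i,\qquad f^{t+1}_i=\iota\bigl(\alpha(G_i,f^t),u_i\bigr).
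\]
The semantics \emph{converges} for $\langle G,u\rangle$ if the sequence
$(f^t)$ has a limit in $\R^n$. Otherwise it \emph{diverges}.
\end{definition}

\section{Characteristics of Influence Functions}\label{sec:char}

A modular semantics is called \emph{well-behaved} in \cite{MN} if it
satisfies a list of essential characteristics. As in the original proof, only
two members of that list are needed.

\medskip\noindent
\textbf{Stability} says that a zero aggregate leaves the weight unchanged:
\[
\iota(0,w)=w.
\]

\noindent
\textbf{Reinforcement} says that a larger aggregate gives a larger degree,
except that the degree may rest at an end of $\D$:
\[
s_1<s_2\ \Longrightarrow\ \iota(s_1,w)\prec\iota(s_2,w).
\]
Here $x\prec y$ holds if $x<y$, or if $x=y$ is the minimum or the maximum of
$\D$. In particular, reinforcement makes $\iota(s,w)$ non-decreasing in $s$.

\section{Divergence}\label{sec:divergence}

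An example shows the mechanism.

\begin{example}
Quadratic energy semantics \cite{Potyka18}, in its discrete form, is based on
\emph{sum}. It has $\D=[0,1]$ and $\iota(s,w)=w+(1-w)\frac{s^2}{1+s^2}$ for
$s\geq0$. Let five arguments of weight $\frac12$ attack one another, and let
all of them be supported by four parentless arguments of weight $\frac34$.
Each of the five receives the aggregate $4(\frac34-\frac12)=1$ and rises to
$\iota(1,\frac12)=\frac34$. Now attack and support cancel, so each falls back
to $\frac12$, and the process repeats.
\end{example}

In general the degrees may overshoot the two values, but monotonicity ensures
that the oscillation continues.

\begin{theorem}[Mossakowski and Neuhaus]\label{thm:main}
Let $\D$ be an interval with more than one point. Every modular semantics
over $\D$ that is based on sum and satisfies stability and reinforcement
diverges for some \wasa. In particular, this holds for every well-behaved
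modular semantics over $\D$ that is based on sum.
\end{theorem}

\begin{proof}
Take an interior point $w$ of $\D$ and put $v=\iota(1,w)$. Then
$w=\iota(0,w)\prec v$, so $w<v$ because $w$ is interior. Choose a positive
integer $k$ with $k(v-w)\geq1$.

Let $a_1,\dots,a_k$ have weight $v$ and no parents. Let $b_0,\dots,b_k$ have
weight $w$, and let each $b_i$ be supported by all the $a_j$ and attacked by
the $k$ other $b_j$:
\[
\xymatrix@C=6pc{
\underset{v}{a_1,\dots,a_k}\ar@{-->}[r]^-{\text{support}} &
\underset{w}{b_0,\dots,b_k}\ar@(ul,ur)^{\text{attack one another}}
}
\]
By stability, the $a_j$ keep the degree $v$. By symmetry, the $b_i$ share a
degree $x_t$ at each time $t$, and
\[
x_0=w,\qquad x_{t+1}=\iota\bigl(k(v-x_t),w\bigr).
\]
Since $\iota(\cdot,w)$ is non-decreasing,
\begin{align*}
x_t\leq w&\ \Longrightarrow\ k(v-x_t)\geq1
          \ \Longrightarrow\ x_{t+1}\geq\iota(1,w)=v,\\
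x_t\geq v&\ \Longrightarrow\ k(v-x_t)\leq0
          \ \Longrightarrow\ x_{t+1}\leq\iota(0,w)=w.
\end{align*}
Thus $x_t\leq w$ for even $t$ and $x_t\geq v$ for odd $t$. As $w<v$, the
sequence diverges.
\end{proof}

\section{Variants of the Argument}\label{sec:variants}

The proof used connectedness of $\D$ and the strict part of reinforcement
only to find one weight that can be moved. Without them we obtain an exact
criterion. We also allow the degrees to be transformed before they are added.

\begin{theorem}\label{thm:criterion}
Let $\D$ be any non-empty subset of $\R$, let $\varphi:\D\to\R$ be
non-decreasing, and let $\alpha(g,d)=\sum_j g_j\varphi(d_j)$. Suppose that
$\iota$ satisfies stability and is non-decreasing in its first argument. Then
the semantics converges for every \wasa if and only if
\begin{equation}\label{eq:trivial}
\varphi(\iota(s,w))=\varphi(w)\qquad\text{for all }s\in\R,\ w\in\D.
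\end{equation}
\end{theorem}

\begin{proof}
If (\ref{eq:trivial}) holds, then $\varphi(f^t_j)=\varphi(u_j)$ for all $t$
and $j$. So the aggregates never change, and $f^t=f^1$ for $t\geq1$.

Otherwise, take $s$ and $w$ such that $v=\iota(s,w)$ has
$\varphi(v)\neq\varphi(w)$. By stability and monotonicity, the numbers $s$,
$v-w$ and $\varphi(v)-\varphi(w)$ are non-zero and have the same sign. Choose
a positive integer $k$ with $k\,|\varphi(v)-\varphi(w)|\geq|s|$. The graph in
the proof of Thm.~\ref{thm:main} now gives
\[
x_0=w,\qquad x_{t+1}=\iota\bigl(k(\varphi(v)-\varphi(x_t)),w\bigr).
\]
If $s>0$, then $w<v$. Moreover, $x_t\leq w$ implies
$x_{t+1}\geq\iota(s,w)=v$, and $x_t\geq v$ implies
$x_{t+1}\leq\iota(0,w)=w$. If $s<0$, the same holds with all these
inequalities reversed. In both cases $|x_{t+1}-x_t|\geq|v-w|>0$ for all $t$.
\end{proof}

For \emph{sum}, $\varphi$ is the identity, and (\ref{eq:trivial}) says that
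the semantics ignores all attacks and supports. The aggregations
\emph{sum-pos} and \emph{sum}-$\sigma$ of \cite{MN} are the cases
$\varphi(x)=\max(x,0)$ and, for $\D\subseteq(-1,1)$,
$\varphi=\tanh^{-1}$.

\medskip
Our choice of $v$ does not aim at a small indegree. For the Euler-based
influence function $\iota(s,w)=1-\frac{1-w^2}{1+we^s}$ of \cite{AB} and
$w=\frac12$, it leads to indegree $12$. Mossakowski and Neuhaus reach
indegree $6$ through the following quantitative statement
\cite[Thm.~18]{MN}, with $k=3$, $v=\frac12$ and $w=\frac25$. It too follows
from a pair of implications, applied this time to their graph.

\begin{theorem}[Mossakowski and Neuhaus]\label{thm:indegree}
Consider a modular semantics that is based on sum and satisfies stability and
reinforcement. Suppose that $v>w$ in $\D$ and a positive integer $k$ satisfy
$\iota(k(v-w),w)\geq\iota(k(w-v),v)$. Then the semantics diverges for a \wasa
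in which every argument has indegree $2k$.
\end{theorem}

\begin{proof}
Take two groups of $k$ arguments, with weights $v$ and $w$ respectively.
Every argument attacks its whole group, itself included, and supports the
whole other group. Degrees within a group agree at all times. Let $y_t$ be
the degree of the first group minus that of the second. Then $y_0=v-w$ and
$y_{t+1}=h(y_t)$, where
\[
h(y)=\iota(-ky,v)-\iota(ky,w).
\]
The function $h$ is non-increasing, with $h(v-w)\leq0$ by hypothesis and
$h(0)=v-w$ by stability. So $y_t\geq v-w$ implies $y_{t+1}\leq0$, and
$y_t\leq0$ implies $y_{t+1}\geq v-w$. Hence $(y_t)$ diverges.
\end{proof}

\section{Related Work}\label{sec:related}

The framework and the statements of Thms.~\ref{thm:main}
and~\ref{thm:indegree} are due to Mossakowski and Neuhaus \cite{MN}. So are
the pattern of attacks within a group and supports between groups, and the
use of a large $k$ to amplify $v-w$. Up to the treatment of self-attacks, our
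graph is theirs with all edges into one group deleted. They set
$v=w+\varepsilon/k$ for suitable $\varepsilon$ and $k$, check that $v\in\D$,
verify the crossing inequality of Thm.~\ref{thm:indegree}, and then show that
the even and odd subsequences of both groups are monotone. In our proof,
deleting the edges leaves a single sequence. Setting $v=\iota(1,w)$ makes
$v\in\D$ automatic and replaces the crossing inequality by a definition.
Comparing with the fixed values $w$ and $v$ removes the need to study the
subsequences.

Potyka \cite{Potyka19} simplified the \emph{convergence} theorems of
\cite{MN} by deriving them from the contraction principle. The divergence
examples given there and in \cite{Potyka21} concern particular semantics and
use the graphs of \cite{MN}. Alfano et al.\ \cite[Prop.~2]{Alfano} consider
monotone continuous semantics over $[0,1]$ on anti-balanced graphs, a class
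that contains both graphs used above. They show that either the iteration
converges to a unique fixed point or the update map has a cycle of period
two. This dichotomy does not itself supply a graph on which a given semantics
diverges from the initial weights.

Oscillation under strong negative feedback is a familiar phenomenon. In
particular, cycles of period two are well known for neural networks with
parallel updates \cite{GO,MW}. In that language, our mutual attackers form an
inhibitory network and the parentless arguments supply a constant bias. None
of the results cited in this section is used in our proofs.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have derived the impossibility theorem of \cite{MN} from one scalar
recursion, which describes mutual attackers under constant support. The
counterexample needs no self-attacks. For stable and non-decreasing influence
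functions, it shows that \emph{sum} leads to divergence on some graph as soon
as a single weight can be changed.

The proof relies on all arguments being updated simultaneously and in
discrete steps. It makes no claim about the continuous-time semantics of
\cite{Potyka18,Potyka19}. It would be interesting to see whether a comparably
small construction is informative there.

\end{document}
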